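# Optimal Approximation of Log-Determinants with Eigenvalues at Least One under Partition Matroid Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of maximizing $\ln\det P_S$ under a partition matroid constraint, where $P$ is a symmetric matrix whose eigenvalues are at least one. The guarantees that follow from submodularity and curvature are no better than $1-1/e\approx0.632$ in the limit of a large top eigenvalue.

We determine the best ratio that holds for all such matrices. It is
$$\gamma=\inf_{0<z<1}\frac{z-1-2\ln z}{\ln\big((1-z+z^2)/z^2\big)}\approx0.7862 .$$
We give a randomized polynomial-time $(\gamma-\varepsilon)$-approximation for every partition matroid. We show that no such algorithm achieves $\gamma+\varepsilon$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$, even under a single cardinality constraint.

We apply these results to information gain, maximum entropy sampling, and the maximum subdeterminant problem. For the last problem, with solutions of size $d$, the factor $e^{d}$ has the best possible base, under the same assumption.

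## Introduction

Choosing a few informative measurements among many correlated ones is a standard use of submodular maximization. In a Gaussian model, the information carried by a set of measurements is the logarithm of a determinant. This objective appears in maximum entropy sampling (Ko, Lee, and Queyranne 1995), sensor placement (Krause, Singh, and Guestrin 2008), and Gaussian process optimization (Srinivas et al. 2010).

Formally, let $P$ be a symmetric matrix with eigenvalues in $[1,\lambda]$, and let $P_S$ be its principal submatrix on $S$. The function $f(S)=\ln\det P_S$ is monotone and submodular. Hence it admits a $(1-1/e)$-approximation under any matroid constraint (Călinescu et al. 2011). Its curvature is at most $\alpha=1-1/\lambda$, which yields the ratio $1-\alpha/e-\varepsilon$ (Sviridenko, Vondrák, and Ward 2017). Friedrich et al. (2019) consider this function under partition matroid constraints, such as a quota of weather stations for each country. They bound the performance of the greedy algorithm in terms of $\alpha$, and regard the resulting guarantee as nearly optimal.

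These guarantees are measured against lower bounds for arbitrary submodular functions, which need not apply to determinants. The best ratio for the log-determinant itself has remained open.

A separate line of work approximates $\det P_S$. Nikolov (2015) achieves a factor $e^{d+o(d)}$ for sets of size $d$. Nikolov and Singh (2016) estimate the optimal value within such a factor under partition constraints, and Anari and Oveis Gharan (2017) and Straszak and Vishnoi (2017) generalize their method. Algorithms that find a solution within $e^{O(d)}$ under partition constraints are recent (Bansal and Xu 2026; see also Sun and Vondrák 2026). There is also an $e^{2d+\varepsilon}$-approximation for vectors in $\mathbb R^d$ and general matroids of rank at least $d$ (arXiv:2612.36209). A factor $c^d$ is hard for some $c>1$ (Çivril and Magdon-Ismail 2013; Di Summa et al. 2015). After taking logarithms, these guarantees have additive error of order $d$, which can exceed the optimum.

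Here we show that the optimal ratio is a constant $\gamma\approx0.7862$. We give a randomized $(\gamma-\varepsilon)$-approximation for all partition matroids and all $\lambda$ (Theorem 1). This improves on $1-\alpha/e$ whenever $\lambda\ge2.4$. We prove a matching lower bound, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$ (Theorem 2).

The constant has a simple interpretation. The ratio $1-1/e$ compares a random cover with a perfect one. The ratio $\gamma$ compares $d$ random unit vectors in $\mathbb R^d$ with an orthonormal basis, for large $d$ and at the worst signal-to-noise ratio.

Our algorithm maximizes a concave extension of $f$ and rounds it by sampling. The extension is a relative of the saddle-point relaxation of Nikolov and Singh. Its form is that of a deterministic equivalent in random matrix theory (Hachem, Loubaton, and Najim 2007). The sampler reweights nearly feasible states, as in the permanent algorithm of Jerrum, Sinclair, and Vigoda (2004). The recursive flow in Lemma 1 follows an idea that we recall from a 2026 OpenAI preprint on counting common bases of two matroids. We claim no priority for the sampler. Since we have not checked that text, we give a full proof. Our lower bound follows the outline of Feige (1998), with random orthonormal bases in place of partition systems.

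## Preliminary Definitions and Algorithms

### Problem description.

**Problem 1.** *Let $P$ be a rational symmetric matrix, indexed by a set $V$ of size $n$, with all eigenvalues at least $1$. Let $B_1,\dots,B_k$ be a partition of $V$, and let $1\le d_i\le|B_i|$ be integers. Maximize $f(S)=\ln\det P_S$ subject to $|S\cap B_i|\le d_i$ for all $i$.*

The case $k=1$ is a cardinality constraint. The matrix is given explicitly, and run time is measured in the bit length of the input.

Write $A=P-I$ as the Gram matrix of vectors $v_j$. Then $f(S)=\ln\det(I+\sum_{j\in S}v_jv_j^\top)$, so $f$ is non-negative and monotone. Thus some optimal solution is a *base*, that is, a set that meets every quota with equality.

**Reduction 1.** *We may assume $d_i<|B_i|$ for all $i$.*

### Algorithms.

Let $Q$ be the set of $x\in[0,1]^V$ with $\sum_{j\in B_i}x_j=d_i$ for all $i$. For $x\in Q$ with entries in $(0,1)$, let $q_x$ be the following distribution on bases. Independently for each block $B_i$, choose a subset $S$ of size $d_i$ with probability proportional to
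$$\Big(\sum_{j\in B_i\setminus S}x_j\Big)\prod_{j\in S}x_j\prod_{j\in B_i\setminus S}(1-x_j).\tag{1}$$
This is the sampling design of Sampford (1967). The concave function $W$ used below is defined in the next section.

> **Algorithm 1.** The input is an instance of Problem 1 and an accuracy $\delta\in(0,1)$.
>
> 1. Find a rational $x\in Q$ with entries in $(0,1)$ and $W(x)\ge\max_QW-\delta/2$.
> 2. Draw $\lceil10/\delta\rceil$ independent bases, each with probability approximately proportional to $q_x(S)\det P_S$.
> 3. Return the drawn base with the largest value of $f$.

### Notation.

We write $d=\sum_id_i$, and $\lambda$ for the largest eigenvalue of $P$. We denote an optimal base by $\mathrm{OPT}$. For $y\ge0$ we set
$$G(y)=\ln\det\big(I+\operatorname{diag}(y)A\big)=\ln\det\Big(I+\sum_jy_jv_jv_j^\top\Big).$$
The entrywise product of two vectors is $x\circ z$. We write $u^x=\prod_ju_j^{x_j}$ and $u^S=\prod_{j\in S}u_j$.

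## A Concave Extension

The concave function $G$ is a poor relaxation, because it gives almost full credit for a small fraction of a long vector. We correct this by letting an adversary shrink each vector, at a price proportional to its fractional weight.

**Definition 1.** *For $x\ge0$, let*
$$W(x)=\inf_{z>0}\Big[G(x\circ z)+\sum_jx_j(z_j-1-\ln z_j)\Big].$$

**Proposition 1.** *The function $W$ is non-negative and concave. Step 1 of Algorithm 1 can be carried out in polynomial time.*

The one-dimensional case determines our constant.

**Definition 2.** *For $a\ge0$, let*
$$C(a)=\min_{z>0}\big[\ln(a+1/z)+z-1\big],\qquad\text{and let}\qquad\gamma=\inf_{a>0}\frac{C(a)}{\ln(1+a)}.$$

The minimizer is the number $z\in(0,1]$ with $az^2+z=1$. Hence $C(a)=z-1-2\ln z$, which gives the formula in the abstract. Since $z\le1$, we also have $C(a)\ge\ln(1+a)-1$. Numerically, $\gamma\approx0.7862$ is attained near $a=7.2$. The quantity $C(a)$ is the mean of $\ln(1+at)$ under the Marchenko–Pastur law of ratio one (Verdú and Shamai 1999), although we do not use this fact.

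The next two statements compare $W$ with $f$ in both directions.

**Proposition 2.** *If $A_S$ has eigenvalues $a_1,\dots,a_{|S|}$, then*
$$W(\mathbf 1_S)\ge\sum_jC(a_j)\ge\max\{\gamma f(S),\ f(S)-|S|\}.$$

**Proposition 3.** *If $x\in Q$ has entries in $(0,1)$, then $\ln\mathbb E_{S\sim q_x}[\det P_S]\ge W(x)$.*

## Approximation Guarantees

In Proposition 3 the logarithm is outside the expectation. A typical sample from $q_x$ may therefore be poor, and we need the reweighted distribution of Step 2.

**Proposition 4.** *For rational $x\in Q$ with entries in $(0,1)$, the distribution proportional to $q_x(S)\det P_S$ can be sampled within total variation distance $\zeta$. The run time is polynomial in $1/\zeta$ and in the bit lengths of the instance and of $x$.*

This yields the following guarantee.

**Theorem 1.** *Algorithm 1 runs in time polynomial in the input length and $1/\delta$. With probability at least $2/3$, it returns a base $S$ with*
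$$f(S)\ge\max\{\gamma f(\mathrm{OPT}),\ f(\mathrm{OPT})-d\}-\delta .$$
*Moreover, Problem 1 has a randomized $(\gamma-\varepsilon)$-approximation algorithm with run time polynomial in the input length and $1/\varepsilon$.*

The ratio does not depend on $\lambda$, on the number of blocks, or on the quotas. It cannot be improved.

**Theorem 2.** *Suppose that $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For every $\varepsilon>0$ there is a constant $\lambda_0$ such that no randomized polynomial-time algorithm finds a $(\gamma+\varepsilon)$-approximation, with probability at least $2/3$, on all instances of Problem 1 with $\lambda\le\lambda_0$. This holds when restricted to $k=1$, and also when restricted to $d_1=\dots=d_k=1$.*

## Applications

### Maximizing information gain.

Consider a Gaussian vector with covariance matrix $K$, whose coordinates are observed with independent Gaussian noise of variance $\sigma^2$. Observing the coordinates in $S$ reveals $\frac12\ln\det(I+\sigma^{-2}K_S)$ nats of information. Up to the factor $\frac12$, these are exactly the objectives of Problem 1. Both theorems therefore apply to this sensor selection problem.

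### The maximum entropy sampling problem.

For a Gaussian vector with covariance matrix $\Sigma$, the coordinates in $S$ have entropy $\frac12\ln\det(2\pi e\,\Sigma_S)$. Suppose that the eigenvalues of $\Sigma$ are at least one, as in Friedrich et al. (2019). The optimum is then at least one, so we may replace $2\pi e$ by a close rational number. Theorem 1 gives a $(\gamma-\varepsilon)$-approximation under any partition constraint.

### Maximizing subdeterminants.

Our results also determine the base of the exponent for determinant maximization.

**Corollary 1.** *Consider maximizing $\det K_S$ over the bases of a partition matroid of rank $d$, where $K$ is any rational positive semidefinite matrix. For every fixed $\varepsilon\in(0,1)$, a randomized polynomial-time algorithm finds a solution within a factor $e^{d+\varepsilon}$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, none achieves a factor $e^{(1-\varepsilon)d}$, even under a single cardinality constraint.*

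In particular, under this assumption the base $e$ in the algorithm of Nikolov (2015) is optimal.

## Conclusion

We have determined the approximability of log-determinant maximization with eigenvalues at least one, under cardinality and partition matroid constraints. The threshold for randomized algorithms is $\gamma\approx0.7862$, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$.

We do not determine the optimal ratio for each fixed $\lambda$. For $\lambda$ close to one, the curvature bound is larger than $\gamma$. We also leave open whether $\gamma$ can be reached for every matroid. The run time of our sampler is a polynomial of high degree, and we have not tried to reduce it.

## Appendix (Missing Proofs)

### Known results.

A real polynomial is *stable* if it is identically zero or has no zero with all variables in the open upper half-plane. The *generating polynomial* of weights $w$ on sets is $\sum_Xw(X)u^X$. In (F1)–(F4), all polynomials and weights have non-negative coefficients.

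**(F1)** (Choe et al. 2004; Borcea, Brändén, and Liggett 2009.) Stability is preserved by products, by derivatives in non-negative directions, and by substituting non-negative constants or non-negative linear forms for variables. It is preserved by taking a homogeneous part or the multiaffine part, and by replacing each set in a generating polynomial by its complement. The polynomial $\det(I+\operatorname{diag}(u)P)=\sum_Su^S\det P_S$ is stable. A quadratic form is stable if and only if its Hessian has at most one positive eigenvalue.

**(F2)** (Borcea and Brändén 2009.) Let $\mathcal T$ be a linear operator on multiaffine polynomials that acts only on two variables $u,u'$. If $\mathcal T[(u+v)(u'+v')]$ is stable, then $\mathcal T$ preserves stability.

**(F3)** (Anari and Oveis Gharan 2017.) If $p=\sum_Sp_Su^S$ and $q=\sum_Sq_Su^S$ are stable and $x\in(0,1)^V$, then
$$\sum_Sp_Sq_S\ \ge\ x^x(1-x)^{1-x}\,\inf_{u>0}\frac{p(u)}{u^x}\,\inf_{u>0}\frac{q(u)}{u^x}.$$

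**(F4)** (Anari et al. 2019.) If a distribution on $s$-sets has a stable generating polynomial, then its down-up walk has spectral gap at least $1/s$. We apply this to complements. Put $\mathcal V_\nu(g)=\min_c\sum_X\nu(X)(g(X)-c)^2$. For positive weights $\nu$ on $r$-sets with a stable generating polynomial, the statement becomes
$$\mathcal V_\nu(g)\le\sum_{|Y|=r+1}\ \sum_{\{e,e'\}\subseteq Y}\frac{\nu(Y-e)\,\nu(Y-e')}{\sum_{e''\in Y}\nu(Y-e'')}\big(g(Y-e)-g(Y-e')\big)^2 .$$

**(F5)** (Meckes 2019, Theorem 5.17.) Consider independent Haar-distributed special orthogonal matrices, each of order at least $N$. Let $F$ be a function of them that is $\Lambda$-Lipschitz for the $\ell_2$-sum of the Frobenius metrics. Then $\Pr[F\ge\mathbb EF+t]\le\exp(-(N-2)t^2/(24\Lambda^2))$.

**(F6)** (Arora et al. 1998; Raz 1998.) A Label Cover instance is a biregular bipartite graph with a map $\pi_e\colon[L]\to[R]$ on each edge. A labeling gives labels in $[L]$ to left vertices and labels in $[R]$ to right vertices. It satisfies $e$ if $\pi_e$ maps the left label to the right label. For every $\sigma>0$ there are $L,R$ for which it is $\mathsf{NP}$-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a fraction $\sigma$ of the edges.

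### The concave extension.

*Proof of Reduction 1.* Add to each block one element whose vector is zero. This does not change the optimum. Given a solution, delete the new elements and complete the rest to a base of the original instance. By monotonicity, the value does not decrease. ∎

*Proof of Proposition 1.* For fixed $z$, the expression in Definition 1 is non-negative and concave in $x$. Hence so is its infimum.

For fixed $x$, the expression is convex in $\ln z$, because $e^G$ is a polynomial with non-negative coefficients. Its derivative in $z_j$ is $x_j(\partial_jG+1-1/z_j)$, and $0\le\partial_jG\le A_{jj}\le\lambda-1$. The infimum is therefore attained in $[1/\lambda,1]^V$. On this box, and for $x\in[0,1]^V$, all first derivatives are bounded by a polynomial in $n$ and $\lambda$. The ellipsoid method thus evaluates $W$, and maximizes it over $Q$, to any inverse exponential accuracy in polynomial time.

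Let $x'\in Q$ be within $\delta/4$ of the maximum. Let $\bar x_j=d_i/|B_i|$ for $j\in B_i$, and set $x=(1-t)x'+t\bar x$ for a small $t>0$. By Reduction 1, the entries of $x$ lie in $(0,1)$. We have $W(x)\ge(1-t)W(x')$ and $W(x')\le G(x')\le n\ln\lambda$. So a rational $t$ of polynomial bit length suffices. ∎

*Proof of Proposition 2.* Let $Z=\operatorname{diag}(z_j)_{j\in S}$. At $x=\mathbf 1_S$, the expression in Definition 1 equals
$$\ln\det(Z^{-1}+A_S)+\operatorname{tr}Z-|S| .$$
In an orthonormal eigenbasis of $A_S$, the matrix $Z$ becomes a positive definite matrix $Y$ with the same trace. For every index set $J$, the Schur complement formula gives $(Y^{-1})_J\succeq(Y_J)^{-1}$. By Hadamard's inequality, $\det((Y^{-1})_J)\ge\prod_{j\in J}1/Y_{jj}$. Therefore
$$\det\big(Y^{-1}+\operatorname{diag}(a)\big)=\sum_J\det((Y^{-1})_J)\prod_{j\notin J}a_j\ \ge\ \prod_j\big(a_j+1/Y_{jj}\big).$$
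The expression is thus at least $\sum_j[\ln(a_j+1/Y_{jj})+Y_{jj}-1]\ge\sum_jC(a_j)$. The second inequality of the statement follows from $f(S)=\sum_j\ln(1+a_j)$. ∎

*Proof of Proposition 3.* The distribution $q_x$ has marginals $x$ (Sampford 1967) and a stable generating polynomial (Brändén and Jonasson 2012). We include both short arguments, for a single block $B_i$.

Write (1) as $c(S)\beta(S)$, where $c(S)=\sum_{j\notin S}x_j=\sum_{j\in S}(1-x_j)$. For $l\in S$ and $j\notin S$ we have $\beta(S)x_j(1-x_l)=\beta(S-l+j)x_l(1-x_j)$. Summing over such $S$ and $j$ gives
$$(1-x_l)\sum_{S\ni l}c(S)\beta(S)=x_l\sum_{S\not\ni l}c(S)\beta(S).$$
Hence $l$ has marginal $x_l$. The generating polynomial of (1) is the part of degree $d_i$ of $\sum_j(1-x_j)\partial_j\prod_l(1-x_l+x_lu_l)$. It is stable by (F1), and so is the product over all blocks.

Now apply (F3) to $p(u)=\det(I+\operatorname{diag}(u)P)$ and the generating polynomial $q$ of $q_x$. Jensen's inequality gives $q(u)\ge u^x$. Substituting $y_j=u_j/(1+u_j)$ gives $p(u)=e^{G(y)}\prod_j(1-y_j)^{-1}$. Hence
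$$\ln\mathbb E_{q_x}[\det P_S]\ge\inf_{y\in(0,1)^V}\Big[G(y)+\sum_j\Big(x_j\ln\frac{x_j}{y_j}+(1-x_j)\ln\frac{1-x_j}{1-y_j}\Big)\Big].$$
Since $s\ln(s/t)\ge s-t$, the last term is at least $y_j-x_j$. With $z_j=y_j/x_j$, the bracket is therefore at least the expression in Definition 1. ∎

### The sampler.

Consider a ground set made of $m$ disjoint pairs. Let $w\ge0$ be weights on its $r$-subsets, with a nonzero stable generating polynomial $p$. For a function $g$ on $r$-subsets and a set $U$ of size $r-1$, define
$$\mathcal D_w^U(g)=\sum_{\{e,e'\}:\ e,e'\notin U}\min\{w(U+e),w(U+e')\}\big(g(U+e)-g(U+e')\big)^2,$$
and let $\mathcal D_w(g)=\sum_U\mathcal D^U_w(g)$.

Divide the ground set into $m+1$ *classes*: the two elements of the first pair, taken separately, and the remaining pairs. The *type* of a set is the vector that counts its elements in each class. Let $\mathbf e_i$ be the unit vector of class $i$. For a type $\tau$ of size $r$, let $w(\tau)$ be the total weight of the sets of that type, and let $\bar g(\tau)$ be the $w$-average of $g$ over them. Put $w(\tau)=0$ if $\tau$ is not a type.

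**Lemma 1.** *Suppose that all $r$-subsets have positive weight. Let $\rho$ and $\mu=\rho+\mathbf e_i+\mathbf e_j$ be types of sizes $r-1$ and $r+1$, with $i\ne j$. Then*
$$\frac{w(\rho+\mathbf e_i)\,w(\rho+\mathbf e_j)}{\sum_lw(\mu-\mathbf e_l)}\big(\bar g(\rho+\mathbf e_i)-\bar g(\rho+\mathbf e_j)\big)^2\le24\sum_{U\text{ of type }\rho}\mathcal D^U_w(g).$$

*Proof.* For a class $l$, let $\partial_l$ be the sum of the partial derivatives in its variables. Write $\partial^\tau=\prod_l\partial_l^{\tau_l}$ and $\tau!=\prod_l\tau_l!$. For $\tau$ of size $r$, put $\omega(\tau)=\tau!\,w(\tau)$, which equals $\partial^\tau p$ when $\tau\ge0$. Abbreviate $\omega_i=\omega(\rho+\mathbf e_i)$ and $\omega_j=\omega(\rho+\mathbf e_j)$. Let $p_g=\sum_Xw(X)g(X)u^X$, and set
$$N_0=\partial^\rho,\qquad E_0=\partial_i/\omega_i-\partial_j/\omega_j .$$
Then $N_0E_0p=0$, and the difference $\Delta=\bar g(\rho+\mathbf e_i)-\bar g(\rho+\mathbf e_j)$ equals $N_0E_0p_g$. All operators below act on multiaffine polynomials, so the square of a partial derivative is zero.

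We build a binary tree with root $(N_0,E_0)$. Each node $(N,E)$ consists of a product $N$ of $r-1$ derivatives in non-negative directions and a directional derivative $E$, with $NEp=0$. The tree has one level for each two-element class $l=\{a,a'\}$ with $\rho_l=1$. At a node on that level, write $N=N'\partial_l$ and put
$$b=N'\partial_a\partial_{a'}p>0,\qquad s=N'\partial_aEp=-N'\partial_{a'}Ep,\qquad t=s/b .$$
The two children are $(N'\partial_a,\ E-t\partial_{a'})$ and $(N'\partial_{a'},\ E+t\partial_a)$. Both satisfy $NEp=0$. Direct expansion gives
$$\partial_a(E-t\partial_{a'})^c+\partial_{a'}(E+t\partial_a)^c=\partial_lE^c\qquad\text{for }c=0,1,2.\tag{2}$$

We first bound the numbers $t$. Let $H$ be the Hessian bilinear form of the stable quadratic $N'p$, and identify derivatives with their directions. We have $H(\partial_l,\partial_l)=2b>0$. The direction $E+t(\partial_a-\partial_{a'})$ is $H$-orthogonal to $\partial_l$. Since $H$ has at most one positive eigenvalue, it is non-positive on this direction. This reads $N'E^2p+4ts-2t^2b\le0$, that is,
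$$2t^2b\le-N'E^2p .$$
Sum this over the nodes on the level of $l$. The factor $\partial_l$ is untouched on all earlier levels. So (2) with $c=2$, multiplied by the remaining factors of $N$ other than $\partial_l$, collapses the sum to the root:
$$\sum_{\text{nodes on the level of }l}2t^2b\ \le\ -\partial^{\rho-\mathbf e_l}E_0^2\,p\ \le\ \frac{2\,\omega(\mu-\mathbf e_l)}{\omega_i\omega_j}.\tag{3}$$
The last step drops the non-positive contributions of $\partial_i^2$ and $\partial_j^2$.

The leaves correspond to the sets $U$ of type $\rho$. At the leaf $U$ we have $N=\rho!\prod_{e\in U}\partial_e$ and $E=\sum_e\phi_{U,e}\partial_e$ for some coefficients $\phi_{U,e}$. By (2) with $c=1$,
$$\Delta=\rho!\sum_U\sum_{e\notin U}\phi_{U,e}\,w(U+e)\,g(U+e),\qquad\text{and}\qquad\sum_{e\notin U}\phi_{U,e}\,w(U+e)=0\ \text{ for each }U.$$
In each inner sum we may thus subtract from $g$ its value on the heaviest set $U+e$. The Cauchy–Schwarz inequality gives
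$$\Delta^2\le\mathcal E\cdot\rho!\sum_U\mathcal D_w^U(g),\qquad\text{where}\qquad\mathcal E=\rho!\sum_U\sum_{e\notin U}\phi_{U,e}^2\,w(U+e).\tag{4}$$

Each $\phi_{U,e}$ is a coefficient of $E_0$ plus at most one correction $\pm t$. We evaluate the sum defining $\mathcal E$ for these two parts separately, using (2) with $c=0$. The coefficients of $E_0$ contribute $1/\omega_i+1/\omega_j$. The corrections made at one node contribute $2t^2b$ over all leaves below it. By $(\xi+\xi')^2\le2\xi^2+2\xi'^2$ and (3),
$$\mathcal E\le\frac{2\big(\omega_i+\omega_j+2\sum_l\omega(\mu-\mathbf e_l)\big)}{\omega_i\omega_j}\le\frac{6\sum_l\omega(\mu-\mathbf e_l)}{\omega_i\omega_j},$$
where the sums run over all classes. Finally, $\omega(\mu-\mathbf e_l)\le4\rho!\,w(\mu-\mathbf e_l)$ and $\omega_i\ge\rho!\,w(\rho+\mathbf e_i)$, and likewise for $j$. Substituting into (4) proves the lemma. ∎

For $\theta\in(0,1]$, *blurring* a pair with variables $u,u'$ is the linear operator
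$$1\mapsto1,\qquad u\mapsto\tfrac{u+u'}2,\qquad u'\mapsto\tfrac{u+u'}2,\qquad uu'\mapsto\theta uu'.$$
Put $s=(u+u')/2$ and $t=(v+v')/2$. The operator maps $(u+v)(u'+v')$ to
$$(s+t)^2-(1-\theta)s^2-\theta\big(\tfrac{u-u'}2\big)^2-\big(\tfrac{v-v'}2\big)^2 .$$
This form has non-negative coefficients and one positive eigenvalue. By (F1) and (F2), blurring preserves stability.

**Lemma 2.** *Let $\hat w(X)=\theta^{\mathrm{full}(X)}w(X)$, where $\mathrm{full}(X)$ is the number of pairs contained in $X$. Then $\mathcal V_{\hat w}(g)\le96\,m^3\theta^{-4}\,\mathcal D_{\hat w}(g)$ for all $g$.*

*Proof.* We may assume that all weights are positive. Indeed, for $t>0$ the multiaffine part of $p(u+t(\sum_eu_e)\mathbf 1)$ is stable and has positive coefficients on all $r$-sets. It tends to $p$ as $t\to0$, and both sides of the inequality are continuous.

We use induction on $m$. The claim is trivial when there is only one $r$-set. Condition on the intersection of $X$ with the first pair. By (F1), the conditional weights have the same form on $m-1$ pairs. Their sums $\mathcal D$ are disjoint parts of $\mathcal D_{\hat w}(g)$. The type of $X$ determines this intersection, and the factor $\theta^{\mathrm{full}(X)}$ is constant on each type. By the law of total variance, it suffices to prove
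$$\mathcal V_{\hat w}(\bar g)\le96\,m^2\theta^{-4}\,\mathcal D_{\hat w}(g),\tag{5}$$
where $\bar g$ is viewed as a function of $X$ through its type.

Let $\tilde w$ be defined like $\hat w$, but with no penalty on the first pair. Then $\theta\tilde w\le\hat w\le\tilde w$. Let $\#\tau$ be the number of sets of type $\tau$, and set $\nu(X)=\tilde w(\tau)/\#\tau$ for $X$ of type $\tau$. The weights $\nu$ arise from $w$ by blurring all pairs but the first, so (F4) applies to them.

Let $Y$ have type $\mu$. For a class $l$ of size $n_l$ with $\mu_l\ge1$,
$$\sum_{e\in Y\text{ in class }l}\nu(Y-e)=(n_l-\mu_l+1)\,\frac{\tilde w(\mu-\mathbf e_l)}{\#\mu},$$
and the first factor is $1$ or $2$. Hence (F4) gives
$$\mathcal V_{\hat w}(\bar g)\le\mathcal V_{\tilde w}(\bar g)=\mathcal V_\nu(\bar g)\le4\sum_\mu\sum_{i<j}\frac{\tilde w(\mu-\mathbf e_i)\,\tilde w(\mu-\mathbf e_j)}{\sum_l\tilde w(\mu-\mathbf e_l)}\big(\bar g(\mu-\mathbf e_i)-\bar g(\mu-\mathbf e_j)\big)^2,$$
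where $i,j$ range over classes with $\mu_i,\mu_j\ge1$.

Fix one term, let $\rho=\mu-\mathbf e_i-\mathbf e_j$, and let $F$ be the number of entries of $\rho$ equal to $2$. Passing from $w$ to $\tilde w$ multiplies the numerator by at most $\theta^{2F}$ and the denominator by at least $\theta^{F+2}$. For $U$ of type $\rho$, it multiplies $\mathcal D^U$ by at least $\theta^{F+1}$. By Lemma 1, the term is at most $24\theta^{-3}\sum_{U\text{ of type }\rho}\mathcal D^U_{\tilde w}(g)$.

There are at most $m^2$ choices of $i<j$ for each $\rho$, and $\mathcal D_{\tilde w}\le\theta^{-1}\mathcal D_{\hat w}$. This proves (5). ∎

*Proof of Proposition 4.* Pair each $j\in V$ with a copy $j'$. If $|S|=d$ and $T$ is a base, give the set $S\cup\{j':j\notin T\}$ the weight $q_x(T)\det P_S$. Give weight zero to all other $n$-subsets. We use the unnormalized weights (1) for $q_x$, so these weights $w$ are computable in polynomial time. Their generating polynomial is stable by (F1).

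Call a set *consistent* if it contains exactly one element of each pair, that is, if $S=T$. On consistent sets, $w$ is proportional to the desired distribution.

Let $\kappa=1/(4n)$ and $\theta=\kappa^2$. Let $m_j(X)=|X\cap\{j,j'\}|$. For $h\in\mathbb R^V$, let $\pi_h$ be the distribution proportional to
$$w(X)\,\theta^{\mathrm{full}(X)}\exp\Big(\sum_jh_j(m_j(X)-1)\Big),$$
and let $\Phi(h)$ be the logarithm of its normalizing constant.

We first show how to sample from $\pi_h$. Consider the chain that proposes a uniformly random exchange $X\to Y$ of one element, and accepts it with probability $\frac12\min\{1,\pi_h(Y)/\pi_h(X)\}$. Rescaling variables preserves stability, so Lemma 2 bounds the spectral gap from below by $\theta^4/(192n^5)$. Start the chain at a consistent set $X_0$ of positive weight. It comes within distance $\zeta'$ of $\pi_h$ in time polynomial in the input length, $\|h\|_1$ and $\ln(1/\zeta')$.

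Next we choose $h$. Note that $\partial_j\Phi=\mathbb E_{\pi_h}m_j-1$ and $\partial_j^2\Phi=\operatorname{Var}_{\pi_h}m_j\le1$. Start from $h=0$, and estimate every $\partial_j\Phi$ within $\kappa/4$ by sampling. If some estimate exceeds $\kappa/2$ in absolute value, move that coordinate $h_j$ by $\kappa/4$ against the sign of the estimate, and repeat. When the estimates are accurate, each move lowers $\Phi$ by at least $\kappa^2/32$. We have $\Phi(h)\ge\ln w(X_0)$ for all $h$, and $\Phi(0)-\ln w(X_0)$ is polynomially bounded. So the procedure stops after polynomially many moves, with $|\partial_j\Phi(h)|\le\kappa$ for all $j$.

We claim that a sample from this $\pi_h$ is consistent with probability at least $1/2$. Fix $j$, and let $p_c=\Pr_{\pi_h}[m_j=c]$. In the generating polynomial of $w$, rescaled by $h$, blur all pairs other than $j$ and set their variables to $1$. Set both variables of pair $j$ equal to $u$. The result is stable and proportional to $p_0+p_1u+(p_2/\theta)u^2$. Its roots are real, so $4p_0p_2\le\theta p_1^2\le\theta$. Therefore
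$$(p_0+p_2)^2=(p_2-p_0)^2+4p_0p_2\le2\kappa^2 .$$
A union bound over $j$ proves the claim.

We now sample from $\pi_h$ until we see a consistent set. On consistent sets the factors involving $\theta$ and $h$ equal one, so the conditional distribution is the desired one. We cap all loops at polynomial length. By Hoeffding's inequality, polynomially many samples make the total error from estimation, mixing, finite precision and capping at most $\zeta$. ∎

*Proof of Theorem 1.* The run time follows from Propositions 1 and 4. Let $Z=\mathbb E_{q_x}[\det P_S]$. By Propositions 2 and 3,
$$\ln Z\ge W(x)\ge W(\mathbf 1_{\mathrm{OPT}})-\delta/2\ge\max\{\gamma f(\mathrm{OPT}),\ f(\mathrm{OPT})-d\}-\delta/2 .$$
Under the distribution $q_x(S)\det P_S/Z$, the event $\det P_S<e^{-\delta/2}Z$ has probability at most $e^{-\delta/2}$. With exact sampling, all draws fall in this event with probability at most $e^{-5}$. Choosing $\zeta$ so that the sampling errors sum to at most $1/10$ proves the first claim.

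For the second claim, let $\varepsilon\in(0,1)$. If $\operatorname{tr}A\le\varepsilon$, then $(1-\varepsilon)\operatorname{tr}A_S\le f(S)\le\operatorname{tr}A_S$ for all $S$. Taking the largest diagonal entries in each block is then a $(1-\varepsilon)$-approximation. Otherwise some singleton has value at least $\ln(1+\varepsilon/n)\ge\varepsilon/(2n)$, and we run Algorithm 1 with $\delta=\varepsilon^2/(2n)$. ∎

### The lower bound.

Fix $a>0$ and $\varepsilon>0$, and let $z\in(0,1)$ be the minimizer in the definition of $C(a)$. Choose $\eta\in(0,1/3)$ with $3\eta\ln(1/z)\le\varepsilon/2$. Set
$$\beta=(4e)^{-1/\eta},\qquad\sigma=\beta\eta^3 .$$
Take a Label Cover instance from (F6) with this $\sigma$. Let $E$ be its edge set, and let $D_1,D_2$ be its left and right degrees. Choose a constant integer $N\ge\max\{R,2/\varepsilon\}$ with $(N-2)\varepsilon^2\ge96\,aRL(L+3)$, and let $d=N|E|$.

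We use four index sets. Below, $u$ is a left vertex, $v$ is a right vertex, $\ell\in[L]$, $r\in[R]$, and $t\in[N]$.

- *Elements* are triples $(u,\ell,j)$ with $j\in[D_1N]$. There are $Ld$ of them.
- *Ports* are tuples $(u,\ell,e,t)$, where $e$ is an edge at $u$.
- *Slots* are triples $(e,r,t)$, where $e$ is an edge.
- *Cells* are pairs $(v,j)$ with $j\in[D_2N]$. There are $d$ of them.

We draw independent Haar-distributed special orthogonal matrices of two kinds. For each $(u,\ell)$, the matrix $O_{u,\ell}$ has the ports of $(u,\ell)$ as rows and its elements as columns. For each $(v,r)$, the matrix $U_{v,r}$ has the cells of $v$ as rows, and the slots $(e,r,t)$ with $e$ at $v$ as columns. Let $O$ and $U$ consist of these blocks, with zeros elsewhere. Let $\Pi$ be the zero-one matrix that sends the port $(u,\ell,e,t)$ to the slot $(e,\pi_e(\ell),t)$. Define
$$M=U\,\Pi\,O,\qquad P=I+aM^\top M .$$
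Thus $M$ assigns a vector in $\mathbb R^d$ to each element. We write $M_T$ for its columns in a set $T$. In operator norm, $\|U\|=\sqrt R$, $\|\Pi\|\le\sqrt L$ and $\|O\|=1$. Hence $\lambda\le1+aRL$.

The constraint is either $|S|\le d$, or a quota of one on each of the $d$ blocks $\{(u,\ell,j):\ell\in[L]\}$.

We compare this construction with a *routing process*, in which every $O_{u,\ell}$ and $U_{v,r}$ is replaced by an independent uniformly random permutation matrix. Each element then moves to a port,then to a slot, and then to a cell.

**Lemma 3.** *For every set $T$ of elements, $\mathbb E\det(M_T^\top M_T)$ is the probability that the routing process sends the elements of $T$ to distinct cells.*

*Proof.* Let $H$ be Haar-distributed in $SO(m)$. Fix $t$ of its columns, and let $H_J$ be their minor on a set $J$ of $t$ rows. We claim that
$$\mathbb E[H_JH_{J'}]=\mathbf 1[J=J']\Big/\binom mt .$$
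This is clear for $t=m$. For $t<m$, the law of these columns is invariant under permutations and sign changes of the rows. Sign changes make the terms with $J\ne J'$ vanish. The other terms are equal by symmetry, and they sum to one by the Cauchy–Binet formula. A uniformly random permutation matrix satisfies the same identity.

A Gram determinant is the squared norm of the exterior product of the columns. For $M_T$, this exterior product is linear in the minors of the chosen columns of any one $O_{u,\ell}$. We may therefore replace these matrices by random permutation matrices, one at a time, without changing the expectation.

Each column of $M_T$ is now a column of $U$. If two elements share a slot, the determinant is zero for every $U$. Otherwise the same argument replaces each $U_{v,r}$. The columns are then coordinate vectors, and their Gram determinant indicates whether they are distinct. ∎

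Define $\psi(\tau)=-\int_0^\tau\ln(1-s)\,ds=\tau+(1-\tau)\ln(1-\tau)$ on $[0,1]$, and $\psi(\tau)=0$ for $\tau<0$. This function is convex and non-decreasing, with $\psi(1)=1$.

**Lemma 4.** *Suppose that every labeling satisfies at most a fraction $\sigma$ of the edges. If $|T|\le d$, then*
$$\mathbb E\det(M_T^\top M_T)\le2\exp\big(-d\,\psi(|T|/d-3\eta)\big).$$

*Proof.* We bound the probability in Lemma 3. First reveal the slots reached by $T$. Call the outcome *admissible* if these slots are distinct and at most $D_2N$ of them lie at each right vertex. Only an admissible outcome can lead to distinct cells.

Call a label $r$ *popular* at $v$ if more than $\eta D_2N$ elements reach slots of $(v,r)$. In an admissible outcome, each $v$ has at most $1/\eta$ popular labels. Let $\mathcal B$ be the event that the outcome is admissible and more than $2\eta d$ elements reach slots with popular labels.

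We show that $\Pr[\mathcal B]\le e^{-d}$. Fix a list of at most $1/\eta$ labels at each right vertex. Since $N\ge R$, there are at most $2^d$ such families of lists. Call a left vertex *exceptional* if one of its labels is mapped to a listed label along more than a fraction $\beta$ of its edges.

Give each exceptional vertex such a label, and give each right vertex a random label from its list, if the list is non-empty. At each exceptional vertex, this satisfies at least a fraction $\beta\eta$ of the edges in expectation. So the fraction of exceptional vertices is at most $\sigma/(\beta\eta)=\eta^2$. Their edges carry at most $\eta^2|E|\cdot N/\eta=\eta d$ slots with listed labels.

Suppose that $\mathcal B$ occurs and that these lists are the popular labels. Since the slots are distinct, more than $\eta d$ elements of non-exceptional vertices reach listed slots. For each label of such a vertex, at most a fraction $\beta$ of the ports lead to listed slots. Ports are sampled without replacement, independently for different $(u,\ell)$. So any fixed $s$ of these elements all reach listed slots with probability at most $\beta^s$. A union bound over the lists and the subsets of $T$ gives
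$$\Pr[\mathcal B]\le4^d\beta^{\eta d}=e^{-d}.$$

Now fix an admissible outcome outside $\mathcal B$, and discard the elements at popular labels. Let $\tau_vD_2N$ elements remain at $v$. The average of $\tau_v$ is at least $|T|/d-2\eta$.

The elements of each remaining label at $v$ occupy an independent uniformly random set of cells, of size at most $\eta D_2N$. Place these sets one after another. If a fraction $\varphi$ of the cells is occupied, a random set of size $s$ avoids them with probability at most $(1-\varphi)^s$. Each set raises the occupied fraction by at most $\eta$. Hence the logarithm of the probability of no collision at $v$ is at most
$$D_2N\int_0^{\tau_v}\ln\big(1-\max\{\varphi-\eta,0\}\big)\,d\varphi=-D_2N\,\psi(\tau_v-\eta).$$
Different right vertices are independent. By convexity and monotonicity of $\psi$, the probability of no collision is at most $\exp(-d\,\psi(|T|/d-3\eta))$. Adding $\Pr[\mathcal B]$ and using $\psi\le1$ proves the lemma. ∎

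**Lemma 5.** *If the Label Cover instance is satisfiable, then some set with one element from each block has orthonormal vectors. If every labeling satisfies at most a fraction $\sigma$ of the edges, then with probability at least $1-e^{-3d}$,*
$$f(S)\le d\,(C(a)+2\varepsilon)\qquad\text{for all }S\text{ with }|S|\le d .$$

*Proof.* Given a satisfying labeling, select all elements $(u,\ell,j)$ for which $\ell$ is the label of $u$. The matrix $\Pi$ maps the corresponding ports bijectively onto the slots that carry the labels of the right vertices. On these elements, $M$ is thus a product of three orthogonal matrices.

For the second claim, fix $S$. The tangent to $\psi$ at $1-z$ gives
$$\psi(\tau)\ge1-z+\ln z-\tau\ln z\qquad\text{for all }\tau\le1 .$$
By Lemma 4,
$$\mathbb E\det P_S=\sum_{T\subseteq S}a^{|T|}\,\mathbb E\det(M_T^\top M_T)\le2\,(1+az)^d\,e^{d(z-1-\ln z)}\,z^{-3\eta d}=2\,e^{dC(a)}z^{-3\eta d}.$$
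Jensen's inequality and the choice of $\eta$ and $N$ give $\mathbb Ef(S)\le d(C(a)+\varepsilon)$.

It remains to control all sets at once. The gradient of $\ln\det(I+aM_S^\top M_S)$ with respect to $M_S$ has singular values $2as/(1+as^2)\le\sqrt a$, where $s$ runs over the singular values of $M_S$. Thus $f(S)$ is $\sqrt{ad}$-Lipschitz in $M$ for the Frobenius norm. Moreover,
$$\|U\Pi O-U'\Pi O'\|_F\le\sqrt L\,\|U-U'\|_F+\sqrt{RL}\,\|O-O'\|_F .$$
So $f(S)$ is a $2\sqrt{adRL}$-Lipschitz function of the Haar matrices. By (F5) and the choice of $N$,
$$\Pr\big[f(S)\ge\mathbb Ef(S)+\varepsilon d\big]\le\exp\Big(-\frac{(N-2)\varepsilon^2d}{96\,aRL}\Big)\le e^{-(L+3)d}.$$
A union bound over the at most $2^{Ld}$ sets completes the proof. ∎

*Proof of Theorem 2.* Suppose that some algorithm achieves the ratio $\gamma+\varepsilon_0$, with $\varepsilon_0>0$. Choose a rational $a$ and an $\varepsilon>0$ such that
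$$(\gamma+\varepsilon_0)\ln(1+a)>C(a)+4\varepsilon .$$
Apply the construction above. It has polynomial size, and the Haar matrices can be sampled to polynomially many bits in polynomial time. We form $P$ from the rounded matrix $M$. Then $P$ is rational, its eigenvalues lie in $[1,\lambda_0]$ with $\lambda_0=2+aRL$, and each value of $f$ changes by an exponentially small amount.

By Lemma 5, a satisfiable instance has optimum at least $d\ln(1+a)$, up to this rounding error, under either constraint. The algorithm then returns a set of value greater than $d(C(a)+3\varepsilon)$ with probability at least $2/3$. In the other case, with high probability no such set exists. This decides the problem in (F6) with bounded error, so $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

*Proof of Corollary 1.* Let $O$ be an optimal base. We may assume $\det K_O>0$, in which case $\det K_O\ge2^{-b}$ for a known $b$ that is polynomial in the input length. Apply Theorem 1 to $P=I+aK$. Its additive guarantee gives a base $S$ with
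$$\det(K_S+I/a)\ge e^{-d-\delta}\det K_O .$$
For a large enough $a$ of polynomial bit length, the left side exceeds $\det K_S$ by at most $\delta e^{-d-\delta}2^{-b}$. Hence $\det K_S\ge(1-\delta)e^{-d-\delta}\det K_O$. A small $\delta$ proves the first claim.

For the second claim, take $K=M^\top M$ in the construction above, with an accuracy $\varepsilon'$ in place of $\varepsilon$. By Lemma 5, a satisfiable instance has a feasible set with $\det K_S=1$. In the other case, with high probability every set of size $d$ satisfies
$$\det K_S\le a^{-d}\det P_S\le\exp\big(d\,(C(a)-\ln a+2\varepsilon')\big).$$
Since $a=(1-z)/z^2$, we have $C(a)-\ln a=z-1-\ln(1-z)$, which tends to $-1$ as $a\to\infty$. For large $a$ and small $\varepsilon'$, the bound is below $e^{-(1-\varepsilon/2)d}$. Rounding $M$ to polynomially many bits preserves this gap up to a constant factor. An $e^{(1-\varepsilon)d}$-approximation would therefore distinguish the two cases. ∎
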